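\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\M}[1]{\mathcal{M}_{#1}}
\newcommand{\C}[1]{\mathbb{C}^{#1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\denv}{d_{\mathrm{env}}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
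\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Kraus spaces that force positive quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The span of the Kraus operators of a quantum channel records which errors can occur and forgets how likely they are. We ask when this span alone forces the quantum capacity to be positive. We answer the question for low-rank channels, whose Choi rank is at most the larger of their input and minimal output dimensions. This class contains the complement of every channel from a system to itself. For a low-rank span, either every way of weighting and normalizing it gives a channel of positive capacity, or some way gives an anti-degradable channel, and one system of linear equations decides which. Without a rank restriction the dichotomy fails, but assistance by erasure channels restores it. As consequences, the maximal-rank hypothesis in the capacity test of Siddhu and of Singh and Datta can be relaxed to a Hall condition, and a Pauli channel on any number of qudits has zero complementary capacity only if it is a dephasing channel up to a unitary. Also, a qubit depolarizing channel that announces whether an error occurred has positive capacity at every error probability below one, although no fixed number of copies detects this.
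\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The best rate at which qubits can be sent reliably through many uses of a channel $\Phi$ is its quantum capacity. The coding theorem of Lloyd, Shor and Devetak \cite{Ll97,Sh02,De05} expresses it as
\begin{equation}
\Q(\Phi)=\sup_{n}\frac{\Q^{(1)}(\Phi^{\otimes n})}{n},\qquad
\Q^{(1)}(\Phi)=\max_\rho I_c(\rho;\Phi),\qquad I_c(\rho;\Phi)=S[\Phi(\rho)]-S[\Phi_c(\rho)],
\end{equation}
where $\Phi_c$ is a complementary channel. Even deciding whether $\Q(\Phi)>0$ is difficult, since the first $n$ with a positive term can be arbitrarily large \cite{C15,B26}.

Siddhu \cite{Si21} and Singh and Datta \cite{SD22a} found a simple sufficient condition by studying logarithmic singularities of the entropy near pure inputs. Suppose that the minimal output dimension $\dout$ exceeds the minimal environment dimension $\denv$, and that some pure input has an output of the maximal rank $\denv$. Then $\Q^{(1)}(\Phi)>0$. The second hypothesis holds generically \cite{SD22b}, but it cannot be dropped \cite{CRS08}. As Singh and Datta point out, checking it amounts to searching a matrix space for an element of full rank.

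Both hypotheses depend only on the linear span of the Kraus operators, which we call the \emph{Kraus space} of the channel. The probabilities of the errors play no role. This suggests a question which, to our knowledge, has not been considered:
\begin{center}
\emph{Which Kraus spaces force a positive quantum capacity?}
\end{center}
To make it precise, let $\K$ be a space of operators from $\C d$ to $\C{\dout}$ with no common kernel, whose ranges together span $\C{\dout}$. A channel has \emph{type} $\K$ if its Kraus space is $\K G$ for an invertible $G$, which serves to make the map trace preserving. Call $\K$ \emph{extendible} if it is spanned by the slices
\[
(I\otimes\bra u)T,\qquad(\bra u\otimes I)T
\]
of those operators $T:\C d\to\C{\dout}\otimes\C{\dout}$ all of whose slices lie in $\K$. This can be decided by Gaussian elimination (Lemma~\ref{lem:linear}). The central part of our main result, Theorem~\ref{thm:main}, is as follows.

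\begin{theorem}\label{thm:intro}
Suppose that $\dim\K\le\max\{d,\dout\}$.
\begin{itemize}
\item If $\K$ is not extendible, every channel of type $\K$ has positive quantum capacity.
\item If $\K$ is extendible, some channel of type $\K$ is anti-degradable, and so has zero capacity.
\end{itemize}
\end{theorem}

In this range of ranks, therefore, no positivity test that depends only on the type can do better. Moreover, a zero capacity channel in this range becomes anti-degradable after a change of weights, whatever the reason for its capacity being zero. Some restriction on the rank is necessary (Proposition~\ref{prop:ppt}), but the dichotomy holds for all ranks if erasure channels may assist.

The key step of the proof is a duality argument. If $\K$ is not extendible, it produces two inputs, correlated with a reference system, such that the receiver can sometimes rule out the first with certainty and the environment never can. To turn this into capacity we adapt several known ideas. These are the square-root law of covert communication \cite{BGT13}, the superactivation construction of Smith and Yard \cite{SY08}, used with very lossy erasure channels as in \cite{BOS12,C15}, and the spreading of one excitation over many channel uses, as in error filtration \cite{GLMP05} and pulse-position modulation \cite{DPW19}. The closest recent work is that of Iyer et al.\ \cite{I26}, who deduce positivity of the capacity \emph{assisted by symmetric side channels} from a distinguishability gap in the presence of a reference. Theorem~\ref{thm:intro} concerns the unassisted capacity, and its hypothesis is purely algebraic.

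Our main applications are the following.
\begin{itemize}
\item If $\dout>\denv$ and every $k$-dimensional subspace of the Kraus space has a joint range of dimension at least $k$, then $\Q(\Phi)>0$; see Corollary~\ref{cor:hall}. This replaces the rank in the test of \cite{Si21,SD22a} by the noncommutative rank. It follows that every covariant channel with an irreducible output representation and $\denv>\dout$ has positive complementary capacity; see Theorem~\ref{thm:cov}.
\item Leung and Watrous \cite{LW17} proved positivity of the complementary capacity for qubit Pauli channels with at least three errors. Singh and Datta extended this to qudits with at least $d+1$ suitably placed errors. We settle all Pauli channels on any number of qudits: the complementary capacity is positive unless the errors commute after a common shift; see Theorem~\ref{thm:pauli}.
\item A multi-level amplitude damping channel in which no level decays with certainty has positive complementary capacity as soon as two consecutive decays are allowed, however small their rates; see Theorem~\ref{thm:cduc}.
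\item A qubit depolarizing channel that announces whether an error occurred has positive capacity at every error probability below one. The number of copies needed for positive coherent information diverges as that probability tends to one; see Theorem~\ref{thm:flag}.
\item Every more capable channel with $\dout\le\max\{d,\denv\}$ is equivalent to a degradable channel under invertible filters; see Theorem~\ref{thm:capable}.
\end{itemize}

Unlike the tests of \cite{Si21,SD22a}, ours does not give positive coherent information on a single copy. Theorem~\ref{thm:flag} shows that this is unavoidable.

\section{Prerequisites}\label{sec:pre}

All spaces are finite dimensional, and logarithms are in base two. For background we refer to \cite{Wat18}. We write $\M d$ for the $d\times d$ complex matrices.

The Kraus space $\K(\Phi)$ of a channel $\Phi:\M d\to\M{\dout}$ does not depend on the Kraus representation, since it is the range of the Choi matrix up to vectorization. We always restrict the output to the range of $\Phi(I)$ and choose linearly independent Kraus operators $A_1,\dots,A_{\denv}$. Thus $\dout$ and $\denv=\dim\K(\Phi)$ are the minimal dimensions of \cite{SD22a}. The input, output and environment are denoted by $A$, $B$ and $E$. With the Stinespring isometry $V=\sum_iA_i\otimes\ket i$,
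\begin{equation}\label{eq:kraus}
\K(\Phi)=\{(I\otimes\bra v)V:v\in E\},\qquad \K(\Phi_c)=\{(\bra u\otimes I)V:u\in B\},
\end{equation}
and both parametrizations are one-to-one. We say that $\Phi$ has \emph{low rank} if $\denv\le\max\{d,\dout\}$. Passing to the complement exchanges $\dout$ and $\denv$, so $\Phi_c$ has low rank whenever $\dout\le d$.

The coherent information $I_c(\rho;\Phi)$ is continuous in $\Phi$, is at most $S(\rho)$, and does not increase under post-processing. For a flagged mixture $\bigoplus_jp_j\Phi_j$ it equals $\sum_jp_jI_c(\rho;\Phi_j)$.

A channel $\Phi$ is \emph{anti-degradable}, and $\Phi_c$ is \emph{degradable}, if $\Phi=\cN\circ\Phi_c$ for some channel $\cN$. This holds exactly when there is a channel into $B\otimes B$ whose two marginals both equal $\Phi$ \cite{ML09}. Anti-degradable channels include the entanglement-breaking ones, are closed under tensor products and have zero capacity. For them, $-I_c(\rho;\Phi)$ is non-negative and concave in $\rho$ \cite{DS05,YHD08,CRS08}. Channels whose Choi matrix has a positive partial transpose (PPT) also have zero capacity \cite{HHH00}.

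The erasure channel on $\M k$ with \emph{success} probability $\lambda$ is
\[
\cE_{k,\lambda}(\rho)=\lambda\rho\oplus(1-\lambda)\Tr\rho .
\]
Its complement is $\cE_{k,1-\lambda}$, and it is anti-degradable for $\lambda\le 1/2$.

Throughout, $\K$ denotes a space of operators from $A=\C d$ to $B=\C{\dout}$ with no common kernel and with joint range $B$. Here the \emph{joint range} $\cW A$ of a space of operators $\cW$ is the sum of the ranges of its elements.

\begin{definition}
A channel $\Phi$ has \emph{type} $\K$ if $\K(\Phi)=\K G$ for an invertible $G\in\M d$.
\end{definition}

Any spanning family $(L_i)$ of $\K$ gives such a channel, with Kraus operators $L_i(\sum_jL_j^\dagger L_j)^{-1/2}$. Up to a unitary on the input, all channels of type $\K$ arise in this way.

\begin{definition}
The \emph{right} and \emph{left slices} of $T:A\to B\otimes B$ are the operators $(I\otimes\bra u)T$ and $(\bra u\otimes I)T$, for $u\in B$. Let $\K^{(2)}$ be the space of all $T$ whose right and left slices lie in $\K$. We call $\K$ \emph{extendible} if the slices of the elements of $\K^{(2)}$ span $\K$.
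\end{definition}

The space $\K^{(2)}$ is invariant under swapping the two copies of $B$. Hence right slices suffice in the definition, and $\K^{(2)}$ has a basis of symmetric and antisymmetric elements. For invertible $F$ and $G$ we have $(F\K G)^{(2)}=(F\otimes F)\K^{(2)}G$, so $F\K G$ is extendible if and only if $\K$ is.

\begin{lemma}\label{lem:linear}
Let $A_1,\dots,A_{\denv}$ be a basis of $\K$, and let $X(\psi)$ be the $\dout\times\denv$ matrix with columns $A_i\psi$. Consider the pairs $(M,N)$ of $\dout\times\denv$ matrices that satisfy
\begin{equation}\label{eq:system}
\forall\psi\in A:\qquad X(\psi)M^\top=NX(\psi)^\top .
\end{equation}
Then $\K$ is extendible if and only if the matrices $M$ that occur have no common kernel. The same matrices occur as $M$ and as $N$.
\end{lemma}

\begin{proof}
Write $T\psi\in B\otimes B$ as a square matrix $T(\psi)$. The right slices of $T$ lie in $\K$ exactly when $T(\psi)=X(\psi)M^\top$ for some $M$, the slice at the $j$th basis vector being $\sum_iM_{ji}A_i$. The left slices lie in $\K$ exactly when $T(\psi)^\top=X(\psi)N^\top$ for some $N$. So $\K$ is extendible exactly when the rows of all the matrices $M$ solving Eq.~\eqref{eq:system} span $\C{\denv}$. Transposing Eq.~\eqref{eq:system} exchanges $M$ and $N$.
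\end{proof}

It suffices to impose Eq.~\eqref{eq:system} on a basis of $A$. This gives $d\,\dout^2$ linear equations in $2\dout\denv$ unknowns.

\section{Main results}\label{sec:main}

Suppose that $\K(\Phi)$ is not extendible. We reach positive capacity in four steps, each of which is proved in the Methods section.
\begin{itemize}
\item There are states $\rho,\sigma$ of the input and a reference such that the support of $\sigma$ lies inside that of $\rho$ after $\id\otimes\Phi_c$, but not after $\id\otimes\Phi$ (Lemma~\ref{lem:witness}). This is a mixed-state counterpart of the kernel comparison in \cite[Theorem 3.2]{SD22a}.
\item Such states give positive coherent information if the reference and a purifying system are sent through erasure channels. Any positive success probability will do, provided that it does not depend on the dimension (Lemma~\ref{lem:activate}).
\item Copies of $\Phi$ itself simulate these erasure channels if some output vector never occurs for a certain pure input, but can be excited coherently from it (Lemma~\ref{lem:simulate}).
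\item A low-rank channel has such an output vector unless its Kraus space is spanned by operators of rank one, in which case that space is extendible (Lemma~\ref{lem:lowrank}).
\end{itemize}

\begin{theorem}\label{thm:main}
For every $\K$ as in Section~\ref{sec:pre}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\K$ is not extendible.
\item[(b)] No channel of type $\K$ is anti-degradable.
\item[(c)] For every channel $\Phi$ of type $\K$ and every $\lambda\in(0,1]$, there is a $k$ with $\Q(\Phi\otimes\cE_{k,\lambda})>0$.
\end{enumerate}
If $\dim\K\le\max\{d,\dout\}$, they are also equivalent to the following.
\begin{enumerate}
\item[(d)] Every channel $\Phi$ of type $\K$ has $\Q(\Phi)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See the Methods section~\ref{sec:proof}.
\end{proof}

Our first consequence is a test in terms of dimensions, modelled on Hall's marriage condition.

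\begin{corollary}\label{cor:hall}
Let $\Phi$ be a channel with $\dout>\denv$ such that
\begin{equation}\label{eq:hall}
\dim\cW A\ge\dim\cW\qquad\text{for every subspace }\cW\subseteq\K(\Phi).
\end{equation}
Then $\Q(\Phi)>0$.
\end{corollary}

\begin{proof}
Put $f(\cW)=\dim\cW A-\dim\cW$. Since $(\cW\cap\cW')A\subseteq\cW A\cap\cW'A$, we have
\begin{equation}\label{eq:submod}
f(\cW+\cW')+f(\cW\cap\cW')\le f(\cW)+f(\cW').
\end{equation}
By hypothesis $f\ge0$, so the subspaces on which $f$ vanishes are closed under sums.

Let $T\in\K(\Phi)^{(2)}$ be symmetric or antisymmetric, and let $\cW_T$ be its space of right slices. Then
\[
Z:=\{u:(I\otimes\bra u)T=0\}=\{u:(\bra u\otimes I)T=0\}.
\]
The first description gives $\dim\cW_T=\dout-\dim Z$. The second says that $Z=(\cW_TA)^\perp$. Hence $f(\cW_T)=0$. If $\K(\Phi)$ were extendible, it would be a sum of such spaces, and we would get $\dout-\denv=f(\K(\Phi))=0$. So it is not extendible. As $\Phi$ has low rank, Theorem~\ref{thm:main} applies.
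\end{proof}

\begin{remark}
If $\Phi(\kb\psi\psi)$ has rank $\denv$, then $L\mapsto L\psi$ is injective on $\K(\Phi)$ and Eq.~\eqref{eq:hall} holds. So Corollary~\ref{cor:hall} covers every channel to which \cite[Corollary 3.3]{SD22a} assigns positive capacity. That result asks the matrix space $\{X(\psi)\}$ to have full rank, whereas Eq.~\eqref{eq:hall} asks only for full noncommutative rank \cite{FR04}. The complement of the Werner--Holevo channel in dimension $d\ge4$ has no output of maximal rank on pure inputs \cite{SD22a}, but satisfies Eq.~\eqref{eq:hall} by the proof of Theorem~\ref{thm:cov}.
\end{remark}

The rank assumption cannot be removed from the last part of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:ppt}
Let $\K\subseteq\M8$ be the $16$-dimensional space spanned by the Hankel matrices and the identity. Then $\K$ is not extendible, but some channel of type $\K$ is PPT.
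\end{proposition}

\begin{proof}
Let $T\in\K^{(2)}$ have entries $T_{abc}$, where $a,b,c\in\{0,\dots,7\}$ and $a$ is the input index. The slice conditions say that
\[
T_{abc}=f(a+b,c)+\delta_{ab}u_c=g(a+c,b)+\delta_{ac}u'_b
\]
for some $f,g,u,u'$. For $c\ge4$, the combination $T_{1,1,c}-T_{0,2,c}-T_{2,1,c-1}+T_{1,2,c-1}$ equals $u_c$ by the first expression and $0$ by the second. Reflecting all indices by $i\mapsto7-i$ handles $c\le3$. Thus $u=0$, every right slice is a Hankel matrix, and $\K$ is not extendible.

Let $v_z=(1,z,\dots,z^7)^\top$. The functions $z^a\bar z^b$ are linearly independent, so there is a set $Z$ of $64$ complex numbers for which the vectors $v_z\otimes\bar v_z$ span $\C{64}$. The matrices $v_zv_z^\top$, $z\in Z$, span the Hankel matrices. With $\ket\Omega=\sum_i\ket{ii}$ and $\epsilon>0$, the operator
\[
\sum_{z\in Z}\kb{v_z\otimes v_z}{v_z\otimes v_z}+\epsilon\kb\Omega\Omega
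\]
is therefore the Choi matrix of a completely positive map with Kraus space $\K$. Its partial transpose is positive definite at $\epsilon=0$, hence also for small $\epsilon$. Normalizing the map by a filter on the input preserves this property.
\end{proof}

\section{Applications}

\subsection{Covariant channels}

Symmetry can make the Hall condition automatic.

\begin{theorem}\label{thm:cov}
Suppose that $\Phi(U_g\rho U_g^\dagger)=W_g\Phi(\rho)W_g^\dagger$ for all $\rho$ and for a family of pairs of unitaries $(U_g,W_g)$, where the $W_g$ act irreducibly on $B$. If $\denv>\dout$, then $\Q(\Phi_c)>0$.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:kraus}, subspaces of $\K(\Phi_c)$ correspond to subspaces $Y\subseteq B$. In these terms, the function $f$ from the proof of Corollary~\ref{cor:hall}, taken for $\Phi_c$, is
\[
f(Y)=\denv-\dim\{L\in\K(\Phi):\ran L\perp Y\}-\dim Y .
\]
Covariance gives $W_g\K(\Phi)U_g^\dagger=\K(\Phi)$, so $f(W_gY)=f(Y)$. By Eq.~\eqref{eq:submod}, the minimizers of $f$ are closed under intersection. The smallest minimizer is thus invariant, and equals $0$ or $B$. Since $f(B)=\denv-\dout>0=f(0)$, we get $f\ge0$. Now apply Corollary~\ref{cor:hall} to $\Phi_c$.
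\end{proof}

This gives a common proof of positive complementary capacity for the depolarizing, transpose-depolarizing and Werner--Holevo channels treated in \cite[Section 4.1]{SD22a}.

\subsection{Channels with an invertible Kraus operator}

When the Kraus space contains an invertible operator, Eq.~\eqref{eq:system} for the complement can be solved explicitly. The answer involves the commutators familiar from Strassen's work on tensor rank \cite{St83}.

\begin{theorem}\label{thm:comm}
Let $\Phi:\M d\to\M d$ be a channel such that $\K(\Phi)$ contains an invertible operator $L_0$. Put
\[
\cL=\K(\Phi)L_0^{-1},\qquad\cC=\sum_{L,L'\in\cL}\ran[L,L'] .
\]
Then $\K(\Phi_c)$ fails to be extendible if and only if $\cL v\subseteq\cC$ for some vector $v\ne0$. In that case $\Q(\Phi_c)>0$.
\end{theorem}

\begin{proof}
Choose a basis $L_1=I,L_2,\dots,L_{\denv}$ of $\cL$. Replacing the Kraus operators by this basis multiplies $\K(\Phi_c)$ on both sides by invertible matrices, which does not affect extendibility. For the complement, $X(\psi)$ is replaced by its transpose. If $m_j$ and $n_i$ denote the rows of $M$ and $N$, Eq.~\eqref{eq:system} becomes
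\[
\forall i,j:\qquad m_jL_i=n_iL_j .
\]
The equations with $i=1$ or $j=1$ say that $m_j=n_j=mL_j$ for a single row vector $m$. The remaining ones say that $m[L_j,L_i]=0$, that is, $m$ annihilates $\cC$. The common kernel of the matrices $M$ is therefore $\{v:\cL v\subseteq\cC\}$. Lemma~\ref{lem:linear} gives the first claim. The second follows from Theorem~\ref{thm:main}, since $\Phi_c$ has low rank.
\end{proof}

\subsection{Pauli channels}

The Weyl operators on $\C{d_1}\otimes\dots\otimes\C{d_n}$ are the tensor products of operators $X^aZ^b$, where $X$ and $Z$ are the shift and clock matrices of the relevant factor. A Pauli channel has the form $\Phi(\rho)=\sum_{s=0}^rp_sU_s\rho U_s^\dagger$, with Weyl operators $U_s$ and all $p_s>0$.

\begin{theorem}\label{thm:pauli}
For a Pauli channel $\Phi$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Q(\Phi_c)=0$.
\item[(ii)] The operators $U_sU_0^\dagger$ commute with one another.
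\item[(iii)] $\Phi$ is degradable.
\end{enumerate}
\end{theorem}

\begin{proof}
Weyl operators commute up to phases. So if (ii) fails, one of the commutators is a non-zero multiple of a unitary. Then Theorem~\ref{thm:comm} applies with $L_0=U_0$ and with $\cC$ equal to the whole space, and (i) fails. If (ii) holds, the operators $U_sU_0^\dagger$ are diagonal in a common orthonormal basis. Then $\Phi$ is a unitary followed by a dephasing channel, and is degradable \cite{DS05}. Finally, (iii) implies (i).
\end{proof}

For example, the three errors $I,X,Z$ on a qudit give the environment a positive quantum capacity in every dimension $d\ge2$ and for all non-zero probabilities. In comparison, \cite[Theorem 4.4]{SD22a} requires at least $d+1$ errors. That \emph{degradability} of a generalized Pauli channel forces commutativity goes back to \cite[Section 6]{CRS08}. The new implication is that vanishing complementary capacity already does so.

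\subsection{Amplitude damping and conjugate diagonal unitary covariant channels}

The conjugate diagonal unitary covariant channels of \cite[Section 4.4]{SD22a} can be written as
\begin{equation}\label{eq:cduc}
\Phi(\rho)=C\odot\rho+\sum_{i\ne j}\gamma_{j\to i}\,\rho_{jj}\kb ii .
\end{equation}
Here $\odot$ is the entrywise product, $C$ is positive semi-definite, $\gamma_{j\to i}\ge0$, and $C_{jj}+\sum_{i\neq j}\gamma_{j\to i}=1$. Multi-level amplitude damping channels are of this form, with $C$ of rank one. We write $j\to i$ if $i\neq j$ and $\gamma_{j\to i}>0$.

\begin{theorem}\label{thm:cduc}
Let $\Phi$ be as in Eq.~\eqref{eq:cduc}, with $C_{jj}>0$ for all $j$. Then $\Q(\Phi_c)>0$ if either
\begin{itemize}
\item there are consecutive transitions $k\to j\to i$, where $k=i$ is allowed, or
\item there is a transition $j\to i$ with $|C_{ij}|^2<C_{ii}C_{jj}$.
\end{itemize}
If neither condition holds, $\K(\Phi_c)$ is extendible.
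\end{theorem}

\begin{proof}
The space $\K(\Phi)$ is spanned by the matrices $\diag(w)$ with $w\in\ran C$ and the matrix units $E_{ij}=\kb ij$ with $j\to i$. As no row of $C$ vanishes, we can choose an invertible diagonal $L_0\in\K(\Phi)$. Then $\cL$ is spanned by diagonal matrices, including $I$, and the same matrix units. Some diagonal $D\in\cL$ has $D_{ii}\ne D_{jj}$ exactly when rows $i$ and $j$ of $C$ are linearly independent, that is, when $|C_{ij}|^2<C_{ii}C_{jj}$.

Under the first condition, $[E_{ij},E_{jk}]\ket k=\ket i$. Under the second, $[D,E_{ij}]\ket j$ is a non-zero multiple of $\ket i$. In both cases $\ket i\in\cC$. The space $\cL\ket i$ is spanned by $\ket i$ and the vectors $\ket l$ with $i\to l$. Each such $l$ ends a pair of transitions $j\to i\to l$, so $\ket l\in\cC$ as well. Theorem~\ref{thm:comm} applies with $v=\ket i$.

If neither condition holds, all products of two of the matrix units vanish, and each unit commutes with the diagonal elements of $\cL$. Then $\cC=0$, and no $v\ne0$ has $\cL v\subseteq\cC$.
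\end{proof}

\subsection{A depolarizing channel that announces its errors}

With $\sigma_1,\sigma_2,\sigma_3$ the Pauli matrices, consider
\begin{equation}
\Phi_p:\M2\to\M4,\qquad\Phi_p(\rho)=(1-p)\rho\ \oplus\ \frac p3\sum_{i=1}^3\sigma_i\rho\sigma_i .
\end{equation}
The receiver learns whether an error occurred, but not which one. If the second branch applied all four Pauli operators with equal probability, this would be an erasure channel, with zero capacity for $p\ge1/2$.

\begin{theorem}\label{thm:flag}
We have $\Q(\Phi_p)>0$ for every $p\in(0,1)$. For every $n$ there is a $p_n<1$ such that $\Q^{(1)}(\Phi_p^{\otimes n})=0$ for all $p\in[p_n,1]$.
\end{theorem}

\begin{proof}
Conjugation by $\sigma_2$ turns the channel in the second branch into
\begin{equation}\label{eq:theta}
\Theta(\rho)=\tfrac13\big(\Tr(\rho)I+\rho^\top\big),
\end{equation}
whose Kraus space consists of the symmetric matrices. So we may take $B=B_0\oplus B_1$, with $\K$ the space of maps $\psi\mapsto c\psi\oplus S\psi$, where $c\in\mathbb C$ and $S=S^\top$. The channel has low rank, because $\dout=\denv=4$.

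Let $T\in\K^{(2)}$. The condition on right slices shows that the component of $T\psi$ in $B_0\otimes B$ is $\psi\otimes u$ for a fixed $u=u_0\oplus u_1$. The left slice at $w\in B_0$ is then $\kb uw$. Thus $\kb{u_0}w$ is a multiple of $I$, and $\kb{u_1}w$ is symmetric, for every $w$. This forces $u=0$. Hence all right slices have $c=0$, and $\K$ is not extendible. Theorem~\ref{thm:main} gives the first claim.

For the second, Lemma~\ref{lem:strict} provides $c_n>0$ with $I_c(\rho;\Theta^{\otimes n})\le-c_nS(\rho)$ for all $\rho$. Each of the other flagged branches of $\Phi_p^{\otimes n}$ has coherent information at most $S(\rho)$. Therefore
\[
I_c(\rho;\Phi_p^{\otimes n})\le(1-p^n-c_np^n)\,S(\rho),
\]
which is non-positive when $p^n\ge1/(1+c_n)$.
\end{proof}

The need for arbitrarily many copies was first shown in \cite{C15}. It is now also known for the qubit depolarizing channel near its capacity threshold \cite[Proposition 17]{B26}. In Theorem~\ref{thm:flag} it occurs within a single type, all of whose members have positive capacity. So no test on a bounded number of copies can establish Theorem~\ref{thm:intro}, even for qubit inputs and four Kraus operators.

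\subsection{More capable channels and low-rank states}

A channel is \emph{more capable} if $\Q(\Phi_c)=0$ \cite{Wa12}. Singh and Datta extended two structure theorems from degradable channels to this larger class \cite[Section 4.7]{SD22a}. The next result gives a general way of making such extensions.

\begin{theorem}\label{thm:capable}
Let $\Phi$ be more capable, with $\dout\le\max\{d,\denv\}$. Then there are invertible matrices $F$ and $G$ such that $\rho\mapsto F\Phi(G\rho G^\dagger)F^\dagger$ is a degradable channel.
\end{theorem}

\begin{proof}
The channel $\Phi_c$ has low rank and zero capacity. By Theorem~\ref{thm:main}, some anti-degradable channel has Kraus space $\K(\Phi_c)G$ with $G$ invertible. By Eq.~\eqref{eq:kraus}, it has a Stinespring isometry $(F\otimes I)VG$ with $F$ invertible. Its complement is the required channel.
\end{proof}

In this range of dimensions, then, more capable channels inherit every property of degradable channels that is invariant under invertible filters. This includes all relations between the minimal dimensions and the output ranks of pure states.

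Theorem~\ref{thm:main} also has a form for states. A bipartite state whose rank is smaller than one of its local ranks is distillable with two-way communication \cite{HSTT03}, but not always with one-way communication. A sufficient condition for the latter, again of maximal-rank form, is given in \cite[Theorem II.3]{SD22c}. We can say exactly what the support decides.

\begin{corollary}
Let $\omega_{AB}$ be a state whose rank is at most the larger of its two local ranks. Then either all states with the same support as $\omega_{AB}$ are distillable by one-way communication from $A$ to $B$, or one of them has a symmetric extension to two copies of $B$.
\end{corollary}

\begin{proof}
Restrict to the local supports and identify the support of $\omega_{AB}$ with a space $\K$. If $\K$ is extendible, take a basis $(T_s)$ of $\K^{(2)}$ consisting of symmetric and antisymmetric elements. The normalized Choi matrix of $\rho\mapsto\sum_sT_s\rho T_s^\dagger$ is a symmetric extension of a state with the required support.

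Otherwise, let $\omega'$ be any state with this support. Up to an invertible filter on $A$, it is the Choi matrix of a channel $\Phi$ of type $\K$. By Theorem~\ref{thm:main}, some $\id\otimes\Phi^{\otimes n}$ maps a pure state to a state of positive coherent information. A filter on $A^{\otimes n}$ produces that state from $\omega'^{\otimes n}$ with positive probability. The hashing inequality \cite{DW05}, by which the coherent information is an achievable one-way distillation rate, completes the proof.
\end{proof}

\section{Discussion}

For low-rank channels, we have determined which Kraus spaces force a positive quantum capacity: they are those whose type contains no anti-degradable channel, and linear algebra identifies them. The criterion contains the maximal-rank test, settles the positivity of the complementary capacity for all Pauli channels, and detects capacity that appears only on very many copies. It does not decide the capacity of an individual channel whose Kraus space is extendible. Some questions remain.
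\begin{itemize}
\item What is the largest $t$ for which Theorem~\ref{thm:intro} holds whenever $\dim\K\le\max\{d,\dout\}+t$? Proposition~\ref{prop:ppt} shows that $t\le7$.
\item Must a low-rank channel with a non-extendible Kraus space violate the necessary condition of \cite[Theorem 3.9]{SD22a} on some number of copies? Our erasure simulation is approximate, so it does not preserve exact kernels.
\item How fast does $\Q(\Phi_p)$ in Theorem~\ref{thm:flag} tend to zero as $p\to1$? We have not tried to optimize rates.
\end{itemize}

\section{Methods}

\subsection{A witness of non-extendibility}

\begin{lemma}\label{lem:witness}
Suppose that $\K(\Phi)$ is not extendible, and let $R=\C{\dout}$. Then there are states $\rho,\sigma$ on $R\otimes A$ with
\begin{equation}\label{eq:witness}
\ran(\id\otimes\Phi_c)(\sigma)\subseteq\ran(\id\otimes\Phi_c)(\rho),\qquad
\ran(\id\otimes\Phi)(\sigma)\not\subseteq\ran(\id\otimes\Phi)(\rho).
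\end{equation}
\end{lemma}

\begin{proof}
Let $X(\psi)$ be as in Lemma~\ref{lem:linear}, so that $V\psi=\sum_{r,i}X(\psi)_{ri}\ket r\ket i$. Put $\bra\Omega=\sum_r\bra r\bra r$ on $R\otimes B$. Every functional on $R\otimes E$ has the form $\bra{\eta_M}=\sum_{r,i}M_{ri}\bra r\bra i$ for a matrix $M$. Contracting $I_R\otimes V$ with these functionals gives the linear maps
\begin{align*}
\Gamma&:R\otimes A\to E,&\Gamma(\ket r\otimes\psi)&=X(\psi)^\top\ket r,\\
\Gamma_M&:R\otimes A\to B,&\Gamma_M(\ket r\otimes\psi)&=X(\psi)M^\top\ket r .
\end{align*}
For every positive semi-definite $\omega$ on $R\otimes A$,
\begin{equation}\label{eq:gamma}
\bra\Omega(\id\otimes\Phi)(\omega)\ket\Omega=\Tr\Gamma\omega\Gamma^\dagger,\qquad
\bra{\eta_M}(\id\otimes\Phi_c)(\omega)\ket{\eta_M}=\Tr\Gamma_M\omega\Gamma_M^\dagger .
\end{equation}
The map $\Gamma$ is onto, because the Kraus operators are linearly independent. By Lemma~\ref{lem:linear}, some $v\ne0$ satisfies $Nv=0$ for all solutions $(M,N)$ of Eq.~\eqref{eq:system}. After rescaling $v$, choose a unit vector $\xi$ with $\Gamma\xi=v$. Let $\sigma=\kb\xi\xi$, and let $P$ be the orthogonal projection onto $\ker\Gamma$.

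Suppose that $\eta_M$ lies in the kernel of $(\id\otimes\Phi_c)(P)$. By Eq.~\eqref{eq:gamma}, $\Gamma_M$ vanishes on $\ker\Gamma$, so $\Gamma_M=N\Gamma$ for some $N$. This identity is precisely Eq.~\eqref{eq:system}. Hence $\Gamma_M\xi=Nv=0$, and $\eta_M$ lies in the kernel of $(\id\otimes\Phi_c)(\sigma)$. In particular $P\ne0$, since otherwise this state would vanish. The first relation in Eq.~\eqref{eq:witness} now holds for $\rho=P/\Tr P$. For the second, Eq.~\eqref{eq:gamma} shows that $\Omega$ is annihilated by $(\id\otimes\Phi)(\rho)$, while $\bra\Omega(\id\otimes\Phi)(\sigma)\ket\Omega=\|v\|^2>0$.
\end{proof}

\subsection{Activation by erasure channels}

The input used at the end of the next proof is that of Smith and Yard \cite{SY08}.

\begin{lemma}\label{lem:activate}
Suppose that $\K(\Phi)$ is not extendible, and let $\lambda\in(0,1]$. Then there are $m$ and $k$ with
\[
\Q^{(1)}\big(\Phi^{\otimes m}\otimes\cE_{k,\lambda}^{\otimes(m+1)}\big)>0 .
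\]
\end{lemma}

\begin{proof}
Take $\rho$ and $\sigma$ from Lemma~\ref{lem:witness}, and put $\cN=\cE_{\dout,\lambda}\otimes\Phi$. One flagged branch of $\cN$, of weight $\lambda$, is $\id\otimes\Phi$. The complement $\cN_c$ is a post-processing of $\id\otimes\Phi_c$, and channels preserve inclusions of supports. So Eq.~\eqref{eq:witness} also holds for the pair $\cN_c,\cN$. Let
\[
\epsilon=m^{-2/3},\qquad\rho_\epsilon=(1-\epsilon)\rho+\epsilon\sigma,\qquad\omega_0=\rho^{\otimes m},\qquad\omega_1=\rho_\epsilon^{\otimes m}.
\]
Write $\beta_x=\cN^{\otimes m}(\omega_x)$ and $\tau_x=\cN_c^{\otimes m}(\omega_x)$ for $x=0,1$, with averages $\bar\beta$ and $\bar\tau$. The two Holevo quantities are
\[
\chi_B=S(\bar\beta)-\tfrac12\sum_xS(\beta_x),\qquad\chi_E=S(\bar\tau)-\tfrac12\sum_xS(\tau_x).
\]

The projection onto $\ker\cN(\rho)$ has some probability $q>0$ in the state $\cN(\sigma)$. Measuring it on each copy identifies $x$ with error at most $(1-q\epsilon)^m$, which tends to zero. By the Holevo bound and Fano's inequality, $\chi_B\to1$ as $m\to\infty$.

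On the other side, $\cN_c(\sigma)$ is supported within the support of $\cN_c(\rho)$. The relative entropy $D(\cN_c(\rho_\epsilon)\|\cN_c(\rho))$ is therefore smooth in $\epsilon$ on a two-sided neighbourhood of its minimum at $0$, and so is $O(\epsilon^2)$. It follows that $\chi_E\le\frac12D(\tau_1\|\tau_0)=O(m\epsilon^2)\to0$.

Choose purifications $\ket{\omega_x}$ on a common auxiliary system $F$, and consider the input
\[
\omega=\tfrac12\sum_x\kb xx\otimes\kb{\omega_x}{\omega_x}.
\]
Send the bit $x$ and the system $F$ together through one erasure channel $\cE_{k,\lambda}$, with $k\geq\dout$ large enough to hold them. Send the rest through $\cN^{\otimes m}$. For each $x$, the system $F$, the output and the environment of $\cN^{\otimes m}$ are jointly in a pure state. Hence the coherent information of the branch without erasure is
\[
1+\tfrac12\sum_xS(\tau_x)-S(\bar\tau)=1-\chi_E,
\]
and that of the branch with erasure is
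\[
S(\bar\beta)-1-\tfrac12\sum_xS(\beta_x)=\chi_B-1 .
\]
The total is $\lambda(1-\chi_E)-(1-\lambda)(1-\chi_B)$, which tends to $\lambda$ and so is positive for large $m$. Finally, each of the $m$ channels $\cE_{\dout,\lambda}$ is a restriction of $\cE_{k,\lambda}$ to an input subspace.
\end{proof}

\subsection{Simulating erasure channels of every dimension}

Consider the condition that there are vectors $\psi,\phi\in A$ and $u,w\in B$ with
\begin{equation}\label{eq:dark}
(\bra u\otimes I)V\psi=0\qquad\text{and}\qquad c:=\bra\psi V^\dagger(\kb wu\otimes I)V\ket\phi\ne0 .
\end{equation}
The input $\psi$ will play the role of the vacuum in error filtration \cite{GLMP05}, although its output may be mixed.

\begin{lemma}\label{lem:simulate}
If Eq.~\eqref{eq:dark} has a solution, there is a $\lambda\in(0,1]$ with the following property. For every $k$, the channel $\cE_{k,\lambda}$ is a limit of channels of the form $\rho\mapsto\mathcal D(\Phi^{\otimes n}(W\rho W^\dagger))$, where $W$ is an isometry and $\mathcal D$ is a channel.
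\end{lemma}

\begin{proof}
Subtracting a multiple of $\psi$ from $\phi$ does not change $c$. We may thus assume that $\phi\perp\psi$ and that all four vectors have unit length. Put $x=V\psi$ and $y=V\phi$. Then
\[
(\kb wu\otimes I)y=cx+z\qquad\text{with }z\perp x .
\]
Take $n=k\ell$ uses of the channel, labelled by pairs $s=(r,j)$ with $1\le r\le k$ and $1\le j\le\ell$. Let $\phi_s$ be the product vector with $\phi$ in position $s$ and $\psi$ elsewhere. Similarly, let $y_s$ and $z_s$ have $y$ or $z$ in position $s$ and $x$ elsewhere. The $\phi_s$ are orthonormal, so
\[
W\ket r=\ell^{-1/2}\sum_j\phi_{(r,j)}
\]
defines an isometry. Let $a_s$ be the operator on $B^{\otimes n}$ that acts as $\kb wu$ in position $s$ and as $I-\kb uu$ in every other position. Define
\[
D=\ell^{-1/2}\sum_{r,j}\ket r\otimes a_{(r,j)}\ :\ B^{\otimes n}\to\C k\otimes B^{\otimes n}.
\]
The operators $a_s^\dagger a_s$ are mutually orthogonal projections. By the Cauchy--Schwarz inequality,
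\[
\|D\zeta\|^2=\sum_r\frac1\ell\Big\|\sum_ja_{(r,j)}\zeta\Big\|^2\le\sum_s\|a_s\zeta\|^2\le\|\zeta\|^2 .
\]
Hence $\mathcal D(\beta)=\Tr_{B^{\otimes n}}(D\beta D^\dagger)\oplus\Tr[(I-D^\dagger D)\beta]$ is a channel.

Since $(\bra u\otimes I)x=0$, we have $a_ty_s=0$ for $t\ne s$, and $a_sy_s=cx^{\otimes n}+z_s$. Therefore
\[
(D\otimes I)V^{\otimes n}W\ket r=\ket r\otimes\Big(cx^{\otimes n}+\frac1\ell\sum_jz_{(r,j)}\Big).
\]
The vectors $x^{\otimes n}$ and $z_s$ are mutually orthogonal. Tracing out $B^{\otimes n}E^{\otimes n}$ thus gives
\[
\mathcal D(\Phi^{\otimes n}(W\rho W^\dagger))=\Big(|c|^2\rho+\frac{\|z\|^2}\ell\sum_r\rho_{rr}\kb rr\Big)\oplus\Big(1-|c|^2-\frac{\|z\|^2}\ell\Big)\Tr\rho .
\]
As $\ell\to\infty$, this converges to $\cE_{k,\lambda}(\rho)$ with $\lambda=|c|^2$, which does not depend on $k$.
\end{proof}

\subsection{Low-rank channels}

The next lemma is closely related to the theorem of Chen and Djokovi\'c \cite{CD11} that a state whose rank equals its larger local rank is either separable or distillable. We give a direct proof of the form we need.

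\begin{lemma}\label{lem:lowrank}
If $\Phi$ has low rank and Eq.~\eqref{eq:dark} has no solution, then $\K(\Phi)$ is spanned by operators of rank one, and is extendible.
\end{lemma}

\begin{proof}
Consider the bilinear map $t:B\times A\to E$ given by $t(u,\psi)=(\bra{\bar u}\otimes I)V\psi$. The absence of solutions to Eq.~\eqref{eq:dark} means that
\[
t(u,\psi)=0\quad\Longrightarrow\quad t(w,\psi)\perp t(u,\phi)\quad\text{for all }w,\phi .
\]
This statement is symmetric in the two arguments of $t$. If $\denv\le d$, let $\cL=\{t(u,\cdot):u\in B\}$. Otherwise $\denv\le\dout$, and we let $\cL=\{t(\cdot,\psi):\psi\in A\}$. In both cases, $\cL$ is a space of operators into $E$ from a space of dimension at least $\denv$. It has no common kernel, because $V$ is injective and the output is minimal. Moreover,
\begin{equation}\label{eq:perp}
L,L'\in\cL,\quad L\xi=0\quad\Longrightarrow\quad L'\xi\perp\ran L .
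\end{equation}

Let $L_0\in\cL$ have maximal rank, and let $L_0\xi=0$. Then $L'\xi\in\ran L_0$ for all $L'\in\cL$, since otherwise $L_0+sL'$ would have larger rank for small $s\ne0$. Together with Eq.~\eqref{eq:perp}, this gives $L'\xi=0$ for all $L'$, so $\xi=0$. Thus $L_0$ is injective, and by the dimension assumption it is invertible. The space $\cL'=\cL L_0^{-1}$ of operators on $E$ contains $I$ and again satisfies Eq.~\eqref{eq:perp}.

Let $L\in\cL'$ and $L\xi=\mu\xi$. Applying Eq.~\eqref{eq:perp} to $L-\mu I$ and $I$ gives $L^\dagger\xi=\bar\mu\xi$. So the span of the eigenvectors of $L$ is invariant under $L^\dagger$. Its orthogonal complement is invariant under $L$ and contains no eigenvector, and is therefore zero. Hence every $L\in\cL'$ is normal. Polarization gives $[L,L'^\dagger]=0$ for all $L,L'\in\cL'$. A normal matrix is a polynomial in its adjoint, so $[L,L']=0$ too.

The elements of $\cL'$ are thus diagonal in a common orthonormal basis $(v_i)$ of $E$. For each $i$, the row vectors $\bra{v_i}L$ with $L\in\cL$ are all multiples of $\bra{v_i}L_0$. This says that the bilinear form $\langle v_i,t(\cdot,\cdot)\rangle$, and hence the Kraus operator $(I\otimes\bra{v_i})V$, has rank one. Finally, a rank-one element $\kb u\psi$ of $\K(\Phi)$ is a slice of $\kb{u\otimes u}\psi\in\K(\Phi)^{(2)}$.
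\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\emph{(a) implies (c).} A channel $\Phi$ of type $\K$ has a non-extendible Kraus space. Apply Lemma~\ref{lem:activate} and add one more use of $\Phi$ with a pure input, which contributes zero coherent information. This gives $\Q^{(1)}((\Phi\otimes\cE_{k,\lambda})^{\otimes(m+1)})>0$.

\emph{Each of (c) and (d) implies (b).} If $\Phi$ is anti-degradable, so is $\Phi\otimes\cE_{k,1/2}$, and both have zero capacity.

\emph{(b) implies (a).} Suppose that $\K$ is extendible. Choose a basis $(T_s)$ of $\K^{(2)}$ consisting of symmetric and antisymmetric elements. Their slices span $\K$ and so have no common kernel. Hence $G=(\sum_sT_s^\dagger T_s)^{-1/2}$ exists. The channel $\rho\mapsto\sum_sT_sG\rho GT_s^\dagger$ into $B\otimes B$ has two equal marginals. This marginal is anti-degradable. Its Kraus space is spanned by the slices of the $T_sG$, so it equals $\K G$.

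\emph{(a) implies (d) when $\dim\K\le\max\{d,\dout\}$.} Let $\Phi$ have type $\K$. By Lemma~\ref{lem:lowrank}, Eq.~\eqref{eq:dark} has a solution. First take $\lambda$ from Lemma~\ref{lem:simulate}. Then take $m$, $k$ and an input of positive coherent information from Lemma~\ref{lem:activate}. With these fixed, continuity lets us replace each of the $m+1$ erasure channels by a sufficiently good simulation from Lemma~\ref{lem:simulate}, built from $n$ uses of $\Phi$, while keeping the coherent information positive. Removing the decoders cannot decrease it, and the isometries $W$ can be absorbed into the input. Thus $\Q^{(1)}(\Phi^{\otimes(m+(m+1)n)})>0$. \qed

\subsection{An auxiliary estimate}

\begin{lemma}\label{lem:strict}
Let $\Theta$ be the qubit channel in Eq.~\eqref{eq:theta}. For every $n$ there is a $c_n>0$ such that $I_c(\rho;\Theta^{\otimes n})\le-c_nS(\rho)$ for all states $\rho$.
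\end{lemma}

\begin{proof}
We use a uniform version of the singularity argument of \cite{Si21,SD22a}. Put $\cN=\Theta^{\otimes n}$ and $g=-I_c(\cdot\,;\cN)$. The Choi matrix of $\Theta$ is proportional to the symmetric projection $P_{\rm sym}$, which is separable. So $\cN$ is anti-degradable, and $g$ is concave and non-negative. Constants below depend only on $n$.

Summing over subsets $J$ of the qubits, with $\rho_J$ the corresponding marginal, we have
\begin{equation}\label{eq:fullrank}
\cN(\rho)=3^{-n}\sum_J\rho_J^\top\otimes I_{J^c}\ge3^{-n}I .
\end{equation}
Hence $\cN_c(\kb\psi\psi)$, which has the same non-zero spectrum as $\cN(\kb\psi\psi)$, has rank $2^n$ for every unit vector $\psi$. The projection $K_\psi^c$ onto its kernel is therefore continuous in $\psi$.

A Stinespring isometry of $\Theta$ is proportional to $\psi\mapsto\sum_j\ket j\otimes P_{\rm sym}(\psi\otimes\ket j)$. Identify $(\C2)^{\otimes n}$ with the space $\mathcal V$ of multilinear forms in $n$ pairs of variables. Symmetrization becomes multiplication of polynomials, so the range of $\cN_c(\kb\psi\psi)$ is $\psi\mathcal V$. If $\phi\mathcal V\subseteq\psi\mathcal V$, multiplication by the rational function $\phi/\psi$ maps $\mathcal V$ to itself. It then has an eigenvector, so $\phi/\psi$ is constant. By compactness,
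\[
q:=\min_{\phi\perp\psi}\Tr\big[K^c_\psi\,\cN_c(\kb\phi\phi)\big]>0,
\]
where the minimum is over orthogonal unit vectors.

Let $\rho_\epsilon=(1-\epsilon)\kb\psi\psi+\epsilon\sigma$, with $\sigma$ a state supported on $\psi^\perp$. By Eq.~\eqref{eq:fullrank}, the entropy is Lipschitz on the outputs of $\cN$, so $S[\cN(\rho_\epsilon)]\le S[\cN(\kb\psi\psi)]+C\epsilon$. Writing the Holevo quantity as an average of relative entropies and dropping non-negative terms gives
\[
S[\cN_c(\rho_\epsilon)]\ge(1-\epsilon)S[\cN_c(\kb\psi\psi)]+\epsilon D(\cN_c(\sigma)\|\cN_c(\rho_\epsilon)).
\]
The projection $K_\psi^c$ has probabilities $q'\ge q$ and $\epsilon q'$ in the last two states. By data processing, their relative entropy is at least $q\log(1/\epsilon)-1$. The two entropies at the pure input agree and are at most $n$. So there is an $\epsilon_0\in(0,1/2)$, independent of $\psi$ and $\sigma$, such that
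\begin{equation}\label{eq:small}
g(\rho_\epsilon)\ge\tfrac q2\,\epsilon\log(1/\epsilon)\qquad\text{for }0<\epsilon\le\epsilon_0 .
\end{equation}

Every mixed state has the form $\rho_\epsilon$, where $1-\epsilon\ge2^{-n}$ is its largest eigenvalue. If $\epsilon\le\epsilon_0$, then $S(\rho_\epsilon)\le(n+3)\epsilon\log(1/\epsilon)$, and Eq.~\eqref{eq:small} gives the claim. If $\epsilon>\epsilon_0$, concavity and non-negativity give
\[
g(\rho_\epsilon)\ge(1-\epsilon)\,g(\rho_{\epsilon_0})\ge2^{-n-1}q\,\epsilon_0\log(1/\epsilon_0),
\]
while $S(\rho_\epsilon)\le n$. For pure states both sides of the claimed inequality vanish.
\end{proof}

\begin{thebibliography}{GLMP05}

\bibitem[BGT13]{BGT13} B. A. Bash, D. Goeckel and D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. \emph{IEEE J. Sel. Areas Commun.} 31, 1921 (2013).

\bibitem[B+26]{B26} S. Bhalerao, L. Lami, F. Leditzky, D. Leung, F. A. Mele, G. Smith and M. Tomamichel. Single-letter quantum capacity of low-noise channels. arXiv:2612.22841 (2026).

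\bibitem[BOS12]{BOS12} F. G. S. L. Brand\~ao, J. Oppenheim and S. Strelchuk. When does noise increase the quantum capacity? \emph{Phys. Rev. Lett.} 108, 040501 (2012).

\bibitem[CD11]{CD11} L. Chen and D. \v Z. Djokovi\'c. Distillability and PPT entanglement of low-rank quantum states. \emph{J. Phys. A} 44, 285303 (2011).

\bibitem[C+15]{C15} T. Cubitt, D. Elkouss, W. Matthews, M. Ozols, D. P\'erez-Garc\'ia and S. Strelchuk. Unbounded number of channel uses may be required to detect quantum capacity. \emph{Nat. Commun.} 6, 6739 (2015).

\bibitem[CRS08]{CRS08} T. S. Cubitt, M. B. Ruskai and G. Smith. The structure of degradable quantum channels. \emph{J. Math. Phys.} 49, 102104 (2008).

\bibitem[Dev05]{De05} I. Devetak. The private classical capacity and quantum capacity of a quantum channel. \emph{IEEE Trans. Inf. Theory} 51, 44 (2005).

\bibitem[DS05]{DS05} I. Devetak and P. W. Shor. The capacity of a quantum channel for simultaneous transmission of classical and quantum information. \emph{Commun. Math. Phys.} 256, 287 (2005).

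\bibitem[DW05]{DW05} I. Devetak and A. Winter. Distillation of secret key and entanglement from quantum states. \emph{Proc. R. Soc. A} 461, 207 (2005).

\bibitem[DPW19]{DPW19} D. Ding, D. S. Pavlichin and M. M. Wilde. Quantum channel capacities per unit cost. \emph{IEEE Trans. Inf. Theory} 65, 418 (2019).

\bibitem[FR04]{FR04} M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'em. Lothar. Combin.} 52, B52f (2004).

\bibitem[GLMP05]{GLMP05} N. Gisin, N. Linden, S. Massar and S. Popescu. Error filtration and entanglement purification for quantum communication. \emph{Phys. Rev. A} 72, 012338 (2005).

\bibitem[HHH00]{HHH00} P. Horodecki, M. Horodecki and R. Horodecki. Binding entanglement channels. \emph{J. Mod. Opt.} 47, 347 (2000).

\bibitem[HSTT03]{HSTT03} P. Horodecki, J. A. Smolin, B. M. Terhal and A. V. Thapliyal. Rank two bipartite bound entangled states do not exist. \emph{Theor. Comput. Sci.} 292, 589 (2003).

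\bibitem[I+26]{I26} S. Iyer, S. Ghosal, R. G. Ahmed, A. Meiburg and G. Smith. Symmetric-side channels, Fisher informations and dimensionality. arXiv:2612.21041 (2026).

\bibitem[LW17]{LW17} D. Leung and J. Watrous. On the complementary quantum capacity of the depolarizing channel. \emph{Quantum} 1, 28 (2017).

\bibitem[Llo97]{Ll97} S. Lloyd. Capacity of the noisy quantum channel. \emph{Phys. Rev. A} 55, 1613 (1997).

\bibitem[ML09]{ML09} G. O. Myhr and N. L\"utkenhaus. Spectrum conditions for symmetric extendible states. \emph{Phys. Rev. A} 79, 062307 (2009).

\bibitem[Sho02]{Sh02} P. W. Shor. The quantum channel capacity and coherent information. Lecture notes, MSRI Workshop on Quantum Computation (2002).

\bibitem[Sid21]{Si21} V. Siddhu. Entropic singularities give rise to quantum transmission. \emph{Nat. Commun.} 12, 5750 (2021).

\bibitem[SD22a]{SD22a} S. Singh and N. Datta. Detecting positive quantum capacities of quantum channels. \emph{npj Quantum Inf.} 8, 50 (2022). arXiv:2105.06327.

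\bibitem[SD22b]{SD22b} S. Singh and N. Datta. Coherent information of a quantum channel or its complement is generically positive. \emph{Quantum} 6, 775 (2022).

\bibitem[SD22c]{SD22c} S. Singh and N. Datta. Fully undistillable quantum states are separable. arXiv:2207.05193 (2022).

\bibitem[SY08]{SY08} G. Smith and J. Yard. Quantum communication with zero-capacity channels. \emph{Science} 321, 1812 (2008).

\bibitem[Str83]{St83} V. Strassen. Rank and optimal computation of generic tensors. \emph{Linear Algebra Appl.} 52/53, 645 (1983).

\bibitem[Wat12]{Wa12} S. Watanabe. Private and quantum capacities of more capable and less noisy quantum channels. \emph{Phys. Rev. A} 85, 012326 (2012).

\bibitem[Wat18]{Wat18} J. Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press (2018).

\bibitem[YHD08]{YHD08} J. Yard, P. Hayden and I. Devetak. Capacity theorems for quantum multiple-access channels: classical-quantum and quantum-quantum capacity regions. \emph{IEEE Trans. Inf. Theory} 54, 3091 (2008).

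\end{thebibliography}

\end{document}
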